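# Exact rates of the scalarized proximal algorithm with asymmetric norms for convex multi-objective minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz et al. studied a scalarized proximal algorithm regularized by a quasi-distance. For convex objectives and a bounded initial level set, they showed that its accumulation points are efficient. We study the speed of this algorithm for convex objectives and quasi-distances generated by asymmetric norms, uniformly in the dimension and with no assumption on level sets. With $m$ objectives, normalized weights and proximal parameters in a compact positive interval, the gap to any comparison point after $N$ exact steps is $O(N^{-1/(1+2m\lambda)})$. Here $\lambda>0$ bounds the asymmetry of orthogonality for the norm. For constant weights, $m$ is replaced by $1$. For every non-Euclidean $\ell_p$ norm, symmetric or not, we find $\lambda$ and prove that the exponent is exact, using examples in dimension $N+1$. For one objective, we also show that the iterates can be unbounded in $\ell_p$, $1<p<\infty$, $p\ne2$. Finally, a Banach space is superreflexive if and only if the worst-case rate for one objective over its finite-dimensional subspaces is better than $N^{-1/3}$.

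**Mathematics Subject Classification** 46B20 · 65K05 · 90C25 · 90C29 · 90C60

## 1 Introduction

For a convex function $f$, the proximal point algorithm (PPA) of Martinet [9] and Rockafellar [18] computes

$$x^{k}\in\operatorname{argmin}\Big\{f(x)+\frac{\beta_k}{2}\|x-x^{k-1}\|^2\Big\}. \tag{1}$$

In a Hilbert space the iterates never move away from a minimizer $y$. For bounded $\beta_k$, this gives weak convergence [18] and the estimate $f(x^N)-f(y)=O(\|x^0-y\|^2/N)$ of Güler [3].

Bonnel et al. [1] extended the PPA to vector optimization. Moreno et al. [10] replaced the norm by a quasi-distance, so that a move and its reverse may have different costs. Rocha et al. [17] combined the two extensions, and Papa Quiroz et al. [14] added inexact steps and quasiconvex objectives. The theorems of [14] concern accumulation points. They assume a bounded initial level set and use the quasi-distance through a comparison with the Euclidean norm. They leave open how fast the method is, and whether asymmetric costs or changing scalarization weights slow it down.

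This paper answers these questions for convex objectives and quasi-distances $q(x,y)=\gamma(x-y)$, where $\gamma$ is an asymmetric norm. Progress is measured by $\min_i\{F_i(x^N)-F_i(y)\}$, for comparison points $y$ with bounded initial distance and bounded initial differences of values. Let $\mu=1$ if the weights are constant and $\mu=m$ if they vary freely in the unit simplex. Our results are the following.

* The exact algorithm has the dimension-free rate $N^{-1/(1+2\mu\lambda)}$, for any $\lambda>0$ that bounds the constant of Definition 2.2. A version of this bound holds with relative errors (Theorem 3.1).
* For all non-Euclidean symmetric and asymmetric $\ell_p$ norms, $1\le p\le\infty$, the order is exact, with an explicit $\lambda$. It is attained in dimension $N+1$ by polyhedral problems whose subproblems have unique solutions (Theorem 4.1).
* In $\ell_p$, $1<p<\infty$, $p\neq2$, the sequence (1) can tend to infinity although $f$ is Lipschitz and has a minimizer (Theorem 5.1).
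* For one objective, the worst-case rate over the finite-dimensional subspaces of a Banach space has order $N^{-1/3}$ if the space is not superreflexive. Otherwise it is better by a power of $N$ (Theorem 5.2).

Thus the number of objectives, which does not affect the Euclidean rate, enters the exponent for every other norm in the $\ell_p$ family. For the quasi-distance tested in [14], the exact order with varying weights is $N^{-1/7}$ for two objectives and $N^{-1/10}$ for three.

Ohta and Sturm [13] and Ohta [12] showed that gradient flows of convex functions in normed spaces need not be contractive. The usual $1/N$ bounds for non-Euclidean steepest descent involve the radius of a level set, see Kelner et al. [6]. Richtárik and Qian [16] recently analyzed a related method without Fejér monotonicity.

Our upper bound pays for growth of the distance with decrease of the objectives. This device comes from DeVore and Temlyakov [2], whose bound $N^{-1/6}$ on the residual of the pure greedy algorithm corresponds to our exponent $1/3$. Mukherjee et al. [11] used it for AdaBoost. For the greedy algorithm the resulting exponent is not sharp, see Klusowski and Siegel [7]. We do not know of earlier exact exponents for (1) in non-Euclidean $\ell_p$ norms.

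Section 2 introduces the geometric constant and estimates it. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the worst-case problems. Section 5 treats Banach spaces, and Section 6 gives conclusions.

## 2 Basic definitions and preliminary results

Inequalities between vectors are componentwise. We write $t^\pm=\max\{\pm t,0\}$, and $A\asymp B$ means that $A/B$ stays between two positive constants. We consider

$$\min_{\mathbb R^m_+}\{F(x)\mid x\in\mathbb R^n\}, \tag{2}$$

where every $F_i:\mathbb R^n\to\mathbb R$ is convex, and we define

$$\operatorname{gap}(x,y)=\min_{1\le i\le m}\{F_i(x)-F_i(y)\}.$$

A point $x$ is weakly efficient if and only if $\operatorname{gap}(x,y)\le0$ for all $y$. The supremum over $y$ is the merit function used by Tanabe et al. [19].

**Definition 2.1** *An* **asymmetric norm** *is a convex, positively homogeneous function $\gamma:\mathbb R^n\to\mathbb R_+$ that vanishes only at $0$. Its* **asymmetry** *is $\rho(\gamma)=\max_{v\ne0}\gamma(-v)/\gamma(v)$.*

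The function $q(x,y)=\gamma(x-y)$ is a quasi-distance satisfying condition (4) of [14]. We have $\xi\in\partial\gamma(u)$ if and only if $\langle\xi,\cdot\rangle\le\gamma$ and $\langle\xi,u\rangle=\gamma(u)$. Moreover, $\partial(\tfrac12\gamma^2)(u)=\gamma(u)\partial\gamma(u)$.

**Definition 2.2** *We denote by $\lambda(\gamma)$ the least $\lambda\ge0$ such that*

$$-\langle\xi,v\rangle\langle\eta,u\rangle\le\lambda\,\gamma(u)\gamma(v)\quad\text{for all }u,v\neq0,\ \xi\in\partial\gamma(u),\ \eta\in\partial\gamma(v). \tag{3}$$

**Remark 2.1** **a)** For the Euclidean norm the two pairings in (3) have the same sign, so $\lambda(\gamma)=0$. **b)** If the left side of (3) is positive, we may exchange $u$ and $v$ so that $\langle\xi,v\rangle<0<\langle\eta,u\rangle$. Since $-\langle\xi,v\rangle\le\gamma(-v)$ and $\langle\eta,u\rangle\le\gamma(u)$, we always have $\lambda(\gamma)\le\rho(\gamma)$.

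For $\rho\ge1$, the *asymmetric $\ell_p$ norms* are

$$\gamma_{p,\rho}(v)=\big\|(v_j^++\rho v_j^-)_j\big\|_p,\qquad 1\le p\le\infty.$$

Their asymmetry is $\rho$, and $\rho=1$ gives the usual norms. For $p\in\{1,\infty\}$ we put $\lambda_{p,\rho}=\rho$.

In the rest of this section, $1<p<\infty$ and $(p,\rho)\ne(2,1)$, unless stated otherwise. Let

$$\Phi(b)=\min_{\tau>0}\frac{1+\tau^p+b\tau^{p-1}}{\tau},\qquad b\ge0.$$

This function is positive, continuous, concave and nondecreasing. As $b\to\infty$, the quotient $\Phi(b)/b$ tends to $0$ if $p\ne2$ and to $1$ if $p=2$. Hence $b\mapsto\Phi(\Phi(b)/\rho)/\rho$ is concave, is positive at $0$, and has asymptotic slope less than $1$. It therefore has exactly one positive fixed point. We define $a,b>0$ and $\lambda_{p,\rho}$ by

$$a=\Phi(b),\qquad \rho b=\Phi(a/\rho),\qquad \lambda_{p,\rho}=\frac1{ab}. \tag{4}$$

**Remark 2.2** **a)** If $\rho=1$, then $a=b$ is the fixed point of $\Phi$, and

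$$\lambda_{p,1}=\Big(\max_{\tau>0}\frac{\tau-\tau^{p-1}}{1+\tau^p}\Big)^2.$$

The same maximum occurs in the study of the numerical index of $\ell_p^2$, see [8]. **b)** If $p=2$, then $\Phi(b)=b+2$, and $\lambda_{2,\rho}=(\rho-1)^2/(4\rho)$.

Define

$$\psi(w)=(w^+)^{p-1}-\rho^p(w^-)^{p-1},\qquad \chi(w)=aw-b\psi(w)-w\psi(w).$$

Then $\gamma_{p,\rho}(v)^p=\sum_jv_j\psi(v_j)$ and $\nabla\gamma_{p,\rho}(v)=\gamma_{p,\rho}(v)^{1-p}(\psi(v_j))_j$ for $v\ne0$.

Substitute $w=\tau$ in the first equation of (4), and $w=-1/(\rho\tau)$ in the second. The two equations then say that

$$\chi\le1\text{ on }\mathbb R,\qquad \chi(w_+)=\chi(w_-)=1\ \text{ for some }w_-<0<w_+. \tag{5}$$

**Proposition 2.1** *For $1\le p\le\infty$ and $(p,\rho)\neq(2,1)$, we have $\lambda(\gamma_{p,\rho})\le\lambda_{p,\rho}$ in every dimension.*

*Proof* Remark 2.1 covers $p\in\{1,\infty\}$. For the other values we claim that

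$$-\frac a\rho\,\psi(u)v+\rho b\,\psi(v)u\le u\psi(u)+v\psi(v),\qquad u,v\in\mathbb R. \tag{6}$$

The case $u=0$ is clear, and by homogeneity three cases remain.

* If $u=-1/\rho$, then (6) is $\chi(v)\le1$.
* If $u=1$ and $v\ge0$, then (6) is $\chi(-v/\rho)\le1$.
* If $u=1$ and $v=-w/\rho<0$, the left side is $aw/\rho^2-\rho^2bw^{p-1}$. This is at most $aw-bw^{p-1}\le1+w^p$.

Now take vectors $u,v$ of norm one, with gradients $\xi,\eta$. Summing (6) over the coordinates gives $-(a/\rho)\langle\xi,v\rangle+\rho b\langle\eta,u\rangle\le2$. By Remark 2.1 we may suppose that both terms are positive. Their product is then at most $1$, which is (3) with $\lambda=1/(ab)$. $\square$

The lower bounds will use the following equality case.

**Lemma 2.1** *Let $\lambda=\lambda_{p,\rho}$. There exist $s,t>0$ and $\theta\in(0,1)$ such that*

$$\theta s-(1-\theta)t=\lambda,\qquad (p-1)s<1+p\lambda, \tag{7}$$

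$$\theta s^p+(1-\theta)\rho^pt^p=(1-\theta)\rho^pt^{p-1}-\theta s^{p-1}=b^{-p}. \tag{8}$$

*Proof* By (5), $\chi(w)=1$ and $w\chi'(w)=0$ at $w=w_\pm$. That is,

$$aw-b\psi(w)-w\psi(w)=1,\qquad aw-(p-1)b\psi(w)-pw\psi(w)=0. \tag{9}$$

The first identity gives $-b\psi(w_-)>1$, while $-b\psi(w_+)<0$. So there is $\theta\in(0,1)$ such that $-b\,\mathbb E\psi(W)=1$, where $W$ equals $w_+$ with probability $\theta$ and $w_-$ otherwise.

Averaging (9) yields $a\,\mathbb EW=\mathbb E[W\psi(W)]=1$. With $s=w_+/b$ and $t=-w_-/b$, we obtain (8) and the equality in (7).

Eliminating $w\psi(w)$ from (9) at $w_+$ gives $(p-1)aw_+-bw_+^{p-1}=p$. Hence $(p-1)s=p\lambda+w_+^{p-1}/a$. Finally, $\chi(w_+)=1$ implies $w_+^{p-1}<a$. $\square$

## 3 An inexact proximal algorithm and its rate

We make the following assumptions.

**(H1)** $q(x,y)=\gamma(x-y)$, where $\rho(\gamma)\le\rho$, $\lambda(\gamma)\le\lambda$ and $\lambda>0$.

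**(H2)** $0<c_1\le\beta_k\le c_2$ for all $k$.

**(H3)** All weights $z^k$ belong to the convex hull of $\mu$ points $\bar z^1,\dots,\bar z^\mu$ of the unit simplex of $\mathbb R^m$.

For weights in the simplex, (H3) always holds with $\mu=m$. For constant weights it holds with $\mu=1$.

**Algorithm**

1. Fix $x^0\in\mathbb R^n$ and $\sigma\in[0,1)$.
2. For $k\ge1$, put $\Omega^{k-1}=\{x\mid F(x)\le F(x^{k-1})\}$. Find $x^k\in\Omega^{k-1}$ and $\varepsilon_k\geq0$ such that, with $v^k=x^k-x^{k-1}$ and $q_k=\gamma(v^k)$,

$$0\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^k)+\beta_kq_k\,\partial\gamma(v^k)+N_{\Omega^{k-1}}(x^k),\qquad\varepsilon_k\le\sigma\beta_kq_k^2. \tag{10}$$

Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential and $N_\Omega$ is the normal cone.

**Remark 3.1** **a)** The inclusion in (10) is that of the QDIP algorithm of [14], with a relative rule for the error. **b)** For $\sigma=0$ we speak of the *exact* algorithm. Then (10) says that $x^k$ minimizes $\langle F(\cdot),z^k\rangle+\frac{\beta_k}2q^2(\cdot,x^{k-1})$ on $\Omega^{k-1}$. This function is continuous and coercive, so an admissible step exists for every $\sigma$. **c)** For $m=1$ and $\sigma=0$ the constraint is redundant, and a symmetric $\gamma$ gives (1).

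Fix $N\ge1$, $y\in\mathbb R^n$ and $R>0$ such that

$$q(y,x^0)\le R,\qquad \max_i\{F_i(x^0)-F_i(y)\}\le c_1R^2. \tag{11}$$

Until Theorem 3.1 we assume (H1)–(H3), and we suppose that $\Delta=\operatorname{gap}(x^N,y)>0$. Then $y\in\Omega^k$ for $k\le N$. Define

$$r_k=q(y,x^k),\qquad S_k=\langle F(x^k)-F(y),z^k\rangle,\qquad D_k=\langle F(x^{k-1})-F(x^k),z^k\rangle,$$

$$\delta_i^k=\langle F(x^k)-F(y),\bar z^i\rangle,\qquad P_k=\prod_{i=1}^\mu\frac{\delta^0_i}{\delta_i^k}.$$

The numbers $\delta_i^k$ are nonincreasing in $k$ and lie in $[\Delta,c_1R^2]$. Thus $S_k\ge\Delta$ and $1\le P_k\le(c_1R^2/\Delta)^\mu$.

**Proposition 3.1 (Properties)** *For $1\le k\le N$ there is $\eta^k\in\partial\gamma(v^k)$ such that:*

**(a)** $D_k\ge(1-\sigma)\beta_kq_k^2$;

**(b)** $S_k\le\beta_kq_k\langle\eta^k,y-x^k\rangle+\sigma\beta_kq_k^2$;

**(c)** $1+D_k/S_k\le P_k/P_{k-1}$;

**(d)** $\sum_{j=1}^Nq_j^2\le\mu R^2/(1-\sigma)$.

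*Proof* By (10), for some $\eta^k\in\partial\gamma(v^k)$ and all $x\in\Omega^{k-1}$,

$$\langle F(x)-F(x^k),z^k\rangle\ge-\beta_kq_k\langle\eta^k,x-x^k\rangle-\sigma\beta_kq_k^2.$$

The choices $x=x^{k-1}$ and $x=y$ give (a) and (b).

Write $z^k=\sum_i\alpha_i\bar z^i$ as a convex combination. Then

$$1+\frac{D_k}{S_k}=\frac{\sum_i\alpha_i\delta_i^{k-1}}{\sum_i\alpha_i\delta_i^k}\le\max_i\frac{\delta_i^{k-1}}{\delta_i^k}\le\frac{P_k}{P_{k-1}},$$

which is (c). Finally, $D_k\le\sum_i(\delta_i^{k-1}-\delta_i^k)$, so (d) follows by summing (a). $\square$

The iterates may move away from $y$. The next result bounds this drift.

**Proposition 3.2 (Growth)** *Let $\Lambda=\lambda/(1-\sigma)$ and $C_0=\exp\big((1+1/\lambda)\rho^2\mu/(1-\sigma)\big)$. Then*

$$r_k\le C_0R\,P_k^{\Lambda},\qquad 0\le k\le N. \tag{12}$$

*Proof* Put $\hat r_k=\max\{r_k,R\}$, and consider a step with $\hat r_k>\hat r_{k-1}$. Then $\hat r_k=r_k>R$ and $d=r_k-r_{k-1}>0$.

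Take $\xi\in\partial\gamma(y-x^k)$. From $r_{k-1}\ge\langle\xi,y-x^{k-1}\rangle=r_k+\langle\xi,v^k\rangle$ we get

$$d\le-\langle\xi,v^k\rangle\le\rho q_k.$$

It follows that $d\,\langle\eta^k,y-x^k\rangle\le\lambda q_kr_k$. Indeed, this is a consequence of (3) if the pairing is positive, and it is trivial otherwise.

Let $u=d/r_k$. Parts (a) and (b) of Proposition 3.1 now give $(1-\sigma)uS_k\le(\lambda+\sigma u)D_k$, or equivalently

$$\frac{D_k}{S_k+D_k}\ge\frac{(1-\sigma)u}{\lambda+u}.$$

By part (c) and the inequality $\log(1+\tau)\ge\tau/(1+\tau)$,

$$\Lambda\log\frac{P_k}{P_{k-1}}\ge\frac{\lambda u}{\lambda+u}\ge u-\frac{u^2}{\lambda}.$$

On the other hand, with $\hat d=\hat r_k-\hat r_{k-1}\le d$,

$$\log\frac{\hat r_k}{\hat r_{k-1}}\le\frac{\hat d}{\hat r_{k-1}}=\frac{\hat d}{\hat r_k}+\frac{\hat d^2}{\hat r_k\hat r_{k-1}}\le u+\frac{\rho^2q_k^2}{R^2}.$$

Since $u\le\rho q_k/R$, we conclude that

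$$\log\frac{\hat r_k}{\hat r_{k-1}}\le\Lambda\log\frac{P_k}{P_{k-1}}+\Big(1+\frac1\lambda\Big)\frac{\rho^2q_k^2}{R^2}.$$

This also holds when $\hat r_k\le\hat r_{k-1}$. Sum over the steps and use part (d) and $\hat r_0=R$. $\square$

**Lemma 3.1** *Suppose that (12) holds for some constants $C_0\ge1$ and $\Lambda>0$. Then $\Delta\le Cc_1R^2N^{-1/(1+2\mu\Lambda)}$, where $C$ depends only on $C_0,\Lambda,\mu,\sigma$ and $c_2/c_1$.*

*Proof* Let $C_1=C_0+\sqrt{\mu/(1-\sigma)}$. By parts (b) and (d) of Proposition 3.1,

$$S_k\le\beta_kq_k(r_k+q_k)\le\beta_kq_kC_1RP_k^\Lambda.$$

Together with part (a) and $S_k\ge\Delta$, this gives

$$\frac{D_k}{S_k}\ge\frac{\tau}{W_k},\qquad\text{where }\ W_k=P_k^{2\Lambda}\ge1,\quad\tau=\frac{(1-\sigma)\Delta}{c_2C_1^2R^2}\le1.$$

By convexity, $(1+h)^{-2\Lambda}\le1-(1-4^{-\Lambda})h$ on $[0,1]$. Part (c) therefore yields

$$W_{k-1}\le W_k(1+\tau/W_k)^{-2\Lambda}\le W_k-(1-4^{-\Lambda})\tau.$$

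Hence $N(1-4^{-\Lambda})\tau\le W_N\le(c_1R^2/\Delta)^{2\mu\Lambda}$. Solving for $\Delta$ proves the lemma. $\square$

**Theorem 3.1 (Rate of convergence)** *Let $F$ be convex and let (H1)–(H3) hold. For every sequence generated by the algorithm, all $y,R$ satisfying (11), and all $N\ge1$,*

$$\operatorname{gap}(x^N,y)\le C\,c_1R^2\,N^{-1/(1+2\mu\Lambda)},\qquad\Lambda=\frac\lambda{1-\sigma}.$$

*The constant $C$ depends only on $\lambda,\rho,\mu,\sigma$ and $c_2/c_1$.*

*Proof* If the gap is not positive there is nothing to prove. Otherwise, combine Proposition 3.2 and Lemma 3.1. $\square$

**Remark 3.2** For the Euclidean norm and $\sigma=0$, Proposition 3.1(b) gives $r_{k-1}^2\ge r_k^2+2S_k/\beta_k$. This is the classical argument. It yields $\operatorname{gap}(x^N,y)\le c_2R^2/(2N)$ for every $m$ and all weights in the simplex.

## 4 Lower bounds

As in the interpolation approach of Taylor et al. [20], we first prescribe the iterates and subgradients, and then build the objectives.

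### 4.1 Escaping bases

**Definition 4.1** *Let $\lambda>0$. A family $\mathcal N$ of asymmetric norms has* **property $E(\lambda)$** *if there are $h_0\in(0,1]$ and continuous functions $G,Q$ on $(0,h_0]$, with*

$$G\ge1,\qquad G(h)=1+\lambda h+O(h^2),\qquad Q(h)\asymp h,$$

*such that the following holds. For all $N\geq1$ and $h_1,\dots,h_N\in(0,h_0]$, there exist $\gamma\in\mathcal N$ on $\mathbb R^{N+1}$, a basis $x^0,\dots,x^N$, and $\eta^k\in\partial\gamma(x^k-x^{k-1})$, $1\le k\le N$, with two properties.*

**(E1)** *The numbers $r_k=\gamma(-x^k)$ and $q_k=\gamma(x^k-x^{k-1})$ satisfy*

$$r_0=1,\qquad r_k=G(h_k)r_{k-1},\qquad q_k=Q(h_k)r_{k-1}.$$

**(E2)** *Put $\omega_l=\prod_{j=1}^{l}(1+h_j)^{-1}$ and $g^k=-(h_k\omega_k/q_k)\eta^k$. Then $\langle g^k,x^l\rangle\le\omega_l$ for $0\le l\le N$, with equality exactly when $l\in\{k-1,k\}$.*

**Proposition 4.1** *Let $1\le p\le\infty$, $\rho\ge1$ and $(p,\rho)\ne(2,1)$. The norms $\gamma_{p,\rho}$, taken in all dimensions, have property $E(\lambda_{p,\rho})$.*

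*Proof* **Case $p=1$.** Let $h_0=1$, $Q(h)=h/(1+h)$ and $G=1+\rho Q$. Define $r_k,q_k$ by the recursions in (E1), and put $q_0=1/\rho$. Then $r_k=\rho(q_0+\dots+q_k)$. With coordinates $j=0,\dots,N$, let

$$x^k=(q_0,\dots,q_k,0,\dots,0),\qquad\eta^k_j=\begin{cases}-\rho,&j<k,\\ 1,&j\ge k.\end{cases}$$

The points form a basis, $\eta^k\in\partial\gamma(x^k-x^{k-1})$, and (E1) holds. We have $g^k=-(\omega_{k-1}/r_{k-1})\eta^k$ and

$$-\langle\eta^k,x^l\rangle=\pi(k,l):=\begin{cases}r_l,&l<k,\\ r_{k-1}-(q_k+\dots+q_l),&l\ge k.\end{cases}$$

Equality in (E2) is immediate for $l=k-1$ and $l=k$. For $l<k-1$ the inequality is strict, because $r_l<r_{k-1}$ and $\omega_{k-1}<\omega_l$. For $l>k$,

$$\frac{\pi(k,l)}{r_{k-1}}<1-\sum_{j=k}^lQ(h_j)\le\prod_{j=k}^l(1-Q(h_j))=\frac{\omega_l}{\omega_{k-1}}.$$

**Case $p=\infty$.** Keep the same numbers, and put $x_j^l=\pi(j,l)/\rho$ for $j=1,\dots,N+1$. Coordinate $j$ of $x^l-x^{l-1}$ equals $-q_l/\rho$ for $j\le l$ and $q_l$ for $j>l$. These differences and the constant vector $x^0$ are linearly independent.

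We have $\gamma(x^l-x^{l-1})=q_l$, with subgradient $\eta^l=-\rho e_l$, where $e_l$ is the coordinate vector. Since $|\pi(j,l)|\le r_l=\pi(N+1,l)$, we also have $\gamma(-x^l)=r_l$. The pairings $\langle\eta^k,x^l\rangle$ are those of the first case, so (E2) holds.

**Case $1<p<\infty$.** Let $\lambda=\lambda_{p,\rho}$, and take $s,t,\theta$ from Lemma 2.1. Put

$$B(h)=\theta(1-hs)^p+(1-\theta)(1+ht)^p=1-p\lambda h+O(h^2).$$

By (7), we can choose $0<h_0<\min\{1,1/s\}$ so that

$$B(h)<1,\qquad B(h)<(1+h)(1-hs)^{p-1},\qquad 0<h\le h_0. \tag{13}$$

Define $M_0=\rho^{-p}$ and $M_k=M_{k-1}/B(h_k)$.

We construct positive vectors whose coordinate $j$ increases until step $j$ and decreases afterwards. For $0\le j\le N$ and $1\le k\le N$, require

$$x_j^{k-1}=\begin{cases}(1+h_kt)\,x^k_j,&j<k,\\ (1-h_ks)\,x_j^k,&j\ge k.\end{cases} \tag{14}$$

Each coordinate is determined by one of its values. We prescribe $(x_0^1)^p=(1-\theta)M_1$, $(x_N^N)^p=\theta M_N$ and

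$$(x_k^k)^p=\theta M_k-\theta(1-h_{k+1}s)^pM_{k+1},\qquad1\le k<N. \tag{15}$$

The right side is positive because $B(h)>(1-hs)^p$. For $1\le k\le N$ we obtain

$$\sum_{j\ge k}(x_j^k)^p=\theta M_k,\qquad\sum_{j<k}(x_j^k)^p=(1-\theta)M_k. \tag{16}$$

The first identity follows from (14) and (15) by backward induction. The second follows by forward induction, using $M_k=B(h_{k+1})M_{k+1}$.

In particular, $\|x^k\|_p^p=M_k$, and by (14) this also holds for $k=0$. The vector $(1+h_kt)x^k-x^{k-1}$ vanishes for $j<k$ and is positive for $j\ge k$. Hence $x^0,\dots,x^N$ is a basis.

The step $v^k=x^k-x^{k-1}$ has coordinates $-h_ktx_j^k$ for $j<k$ and $h_ksx^k_j$ for $j\ge k$. By (8) and (16), $q_k^p=h_k^pM_kb^{-p}$. Since $r_k=\rho M_k^{1/p}$, property (E1) holds with

$$G=B^{-1/p},\qquad Q(h)=\frac{hG(h)}{\rho b}.$$

It remains to prove (E2) for $\eta^k=\nabla\gamma(v^k)$. We have

$$g_j^k=\frac{b^p\omega_k}{M_k}(x^k_j)^{p-1}\cdot\begin{cases}\rho^pt^{p-1},&j<k,\\ -s^{p-1},&j\ge k.\end{cases}$$

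By (8) and (16), $\langle g^k,x^k\rangle=\omega_k$. Since $\langle g^k,v^k\rangle=-h_k\omega_k$, also $\langle g^k,x^{k-1}\rangle=\omega_{k-1}$.

For $1\le k<N$, put $d^k=g^k-g^{k+1}$ and $h=h_{k+1}$. The last two identities give $\langle d^k,x^k\rangle=0$. Moreover,

$$\frac{g_j^{k+1}}{g_j^k}=\frac{B(h)}{(1+h)(1+ht)^{p-1}}\quad(j<k),\qquad\frac{g_j^{k+1}}{g_j^k}=\frac{B(h)}{(1+h)(1-hs)^{p-1}}\quad(j>k).$$

Both quotients lie in $(0,1)$ by (13), and $g_k^k<0<g_k^{k+1}$. Therefore $d_j^k>0$ for $j<k$, and $d_j^k<0$ for $j\ge k$.

We now use the single-crossing argument of total positivity [5]. By (14), the quotient $x^l_j/x_j^k$ is a nonconstant function of $j$ when $l\ne k$. It is nondecreasing if $l>k$ and nonincreasing if $l<k$. Consequently,

$$\langle d^k,x^l\rangle=\sum_jd_j^kx_j^k\Big(\frac{x_j^l}{x_j^k}-\frac{x_k^l}{x_k^k}\Big)$$

is negative for $l>k$ and positive for $l<k$. For fixed $l$, the sequence $k\mapsto\langle g^k,x^l\rangle$ thus increases strictly up to $k=l$ and decreases strictly from $k=l+1$ on. At those two indices, when they lie in $\{1,\dots,N\}$, its value is $\omega_l$. This proves (E2). $\square$

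### 4.2 The worst-case problems

**Proposition 4.2** *Let $\mathcal N$ have property $E(\lambda)$, and let $1\le\mu\le m$. There is $c>0$, depending only on $\mu,\lambda,h_0,G,Q$, with the following property. For every $N\geq1$ there exist $\gamma\in\mathcal N$, a convex polyhedral map $F:\mathbb R^{N+1}\to\mathbb R^m$, a point $x^0$, and weights $z^k\in\{e_1,\dots,e_\mu\}$ such that:*

**(a)** *$y=0$ minimizes every $F_i$, and (11) holds with $R=c_1=1$;*

**(b)** *the first $N$ iterates of the exact algorithm with $\beta_k=1$ are uniquely determined;*

**(c)** $\operatorname{gap}(x^N,0)\ge cN^{-1/(1+2\mu\lambda)}$.

*Proof* The objectives will decrease one after another. Each will increase the distance from the origin by a factor of order $\varepsilon^{-\lambda}$. All constants below are independent of $\varepsilon$ and $N$.

**Choice of the steps.** Let $H(h)=(1+h)Q(h)^2/h$, so that $H(h)\asymp h$. Put $\phi^*=H(h_0)$ and take $0<\varepsilon<\phi^*/2$.

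Starting from $r_0=1$, we define $\mu$ consecutive phases. At step $k$, let $\phi_k^-=\phi^*$ if a phase begins, and $\phi_k^-=\phi_{k-1}$ otherwise. Choose $h_k\in(0,h_0]$, and then $\phi_k,r_k$, by

$$H(h_k)r_{k-1}^2=\phi_k^-,\qquad\phi_k=\frac{\phi_k^-}{1+h_k},\qquad r_k=G(h_k)r_{k-1}. \tag{17}$$

The first equation is solvable by the intermediate value theorem, since $r_{k-1}\ge1$. A phase ends as soon as $\phi_k\le\varepsilon$. Thus $\phi_k>\varepsilon/2$ at every step. With $q_k=Q(h_k)r_{k-1}$, we have $q_k^2=h_k\phi_k$.

By (17), $h_k\asymp\phi_k/r_k^2$. Hence

$$\sum_kh_k^2\le C\sum_kh_k\phi_k=C\sum_k(\phi_k^--\phi_k)\le C\mu\phi^*.$$

Since $\log G(h)=\lambda\log(1+h)+O(h^2)$, it follows that

$$r_k\asymp\omega_k^{-\lambda},\qquad h_k\asymp\phi_k\omega_k^{2\lambda}. \tag{18}$$

Suppose that all phases end, and consider the steps of the last phase with $\phi_k\le2\varepsilon$. They satisfy $\omega_k\le2(\varepsilon/\phi^*)^\mu$, so $h_k\le C\varepsilon^{1+2\mu\lambda}$. Together they reduce $\phi$ by a factor of at least two, so their $h_k$ sum to at least $\log2$.

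Whether or not it ends, the process therefore has at least $c'\varepsilon^{-(1+2\mu\lambda)}$ steps. Take $\varepsilon=c''N^{-1/(1+2\mu\lambda)}$, with $c''$ small enough that there are at least $N$ steps. Keep the first $N$, and let $\gamma,x^k,\eta^k$ be given by Definition 4.1.

**Choice of the values.** Since $q_kr_k\asymp\phi_k\le\phi^*$, we can fix a constant $\bar\phi>\phi^*$ larger than every $q_kr_k$. The points $0,x^0,\dots,x^N$ are the vertices of a simplex. For $i\le\mu$, let $A_i$ be the affine function with $A_i(0)=\varepsilon/4$ and

$$A_i(x^l)=\begin{cases}\bar\phi,&l\text{ precedes phase }i,\\ \phi_l,&l\text{ belongs to phase }i,\\ \text{the last value of }\phi\text{ in phase }i,&l\text{ follows phase }i.\end{cases}$$

The index $0$ precedes every phase. These values are nonincreasing in $l$ and exceed $\varepsilon/2$.

Let $k$ belong to phase $i$, and put $\tilde g^k=-q_k\eta^k=(\phi_k/\omega_k)g^k$. We compare $A_i$ with $\langle\tilde g^k,\cdot\rangle$ at the vertices.

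* If $l$ belongs to phase $i$, then $\phi_k\omega_l/\omega_k=\phi_l$, and (E2) applies directly.
* If $l$ follows phase $i$, then $\langle\tilde g^k,x^l\rangle\le\phi_k\omega_l/\omega_k<A_i(x^l)$.
* If $l$ precedes phase $i$, then $\langle\tilde g^k,x^l\rangle\le q_kr_l\le q_kr_k<\bar\phi$.

Also $A_i(0)>0$. So $A_i-\langle\tilde g^k,\cdot\rangle$ is zero at $x^k$, nonnegative at $x^{k-1}$, and positive at all other vertices.

**The objectives.** Let $\alpha_u(x)$ be the barycentric coordinate of $x$ associated with the vertex $u$. Define

$$F_i(x)=A_i(x)+T\sum_u\alpha_u(x)^-\quad(i\le\mu),\qquad F_i=F_1\quad(i>\mu).$$

Choose $T$ larger than $\bar\phi$ and than all the vertex differences just considered. Expansion in barycentric coordinates shows that $F_i\ge F_i(0)$. It also shows that, for $k$ in phase $i$, the function $F_i-\langle\tilde g^k,\cdot\rangle$ is nonnegative, vanishes at $x^k$, and has no zero outside the segment $[x^{k-1},x^k]$.

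The convex function $\langle\tilde g^k,x\rangle+\frac12\gamma(x-x^{k-1})^2$ is minimized at $x^k$, because $\eta^k\in\partial\gamma(x^k-x^{k-1})$. At $x^{k-1}+\tau(x^k-x^{k-1})$, $0\le\tau\le1$, it equals a constant plus $q_k^2(\tau^2/2-\tau)$.

Adding the two functions, we see that $x^k$ is the unique minimizer of $F_i+\frac12q^2(\cdot,x^{k-1})$. It belongs to $\Omega^{k-1}$, so (b) holds with $z^k=e_i$.

Finally, $\operatorname{gap}(x^N,0)\ge\varepsilon/4$, and (11) holds with $R^2=\max\{1,\bar\phi\}$. Replacing $x^k$ by $x^k/R$ and $F$ by $R^{-2}F(R\,\cdot)$ gives (a) and (c). $\square$

**Theorem 4.1 (Exact rate)** *Fix $1\le p\le\infty$, $\rho\ge1$ with $(p,\rho)\ne(2,1)$, and $1\le\mu\le m$. Consider the exact algorithm with $\gamma=\gamma_{p,\rho}$ and $\beta_k=1$. Take the supremum over all dimensions, convex maps with $m$ components, weights satisfying (H3), generated sequences, and points $y$ satisfying (11) with $R=c_1=1$. Then*

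$$\sup\operatorname{gap}(x^N,y)\asymp N^{-1/(1+2\mu\lambda_{p,\rho})},$$

*with constants depending only on $p,\rho,\mu$. The order is attained in dimension $N+1$ by polyhedral objectives that have a common minimizer and uniquely determined iterates $x^1,\dots,x^N$.*

*Proof* The upper bound follows from Proposition 2.1 and Theorem 3.1. The lower bound follows from Propositions 4.1 and 4.2. $\square$

The numerical section of [14] uses $\gamma(v)=\sum_j(3v_j^++2v_j^-)=2\gamma_{1,3/2}(-v)$. Reflection and scaling do not change the exponent. The hypothesis on the weights in [14] requires positivity only of their accumulation points, so it permits the $N$ weights of Proposition 4.2.

**Table 1** Exact exponents given by Theorem 4.1.

| Regularization | $\lambda_{p,\rho}$ | Constant weights | Varying weights |
|---|---|---|---|
| $\ell_4$ or $\ell_{4/3}$ | $1/8$ | $4/5$ | $4/(4+m)$ |
| $\ell_1$ or $\ell_\infty$ | $1$ | $1/3$ | $1/(1+2m)$ |
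| $\gamma_{2,\rho}$, $\rho>1$ | $(\rho-1)^2/(4\rho)$ | $2\rho/(1+\rho^2)$ | $2\rho/(2\rho+m(\rho-1)^2)$ |
| Quasi-distance tested in [14] | $3/2$ | $1/4$ | $1/(1+3m)$ |

## 5 Banach space case

In this section there is one objective, the norm is symmetric, and we study (1) with $\beta_k=1$.

### 5.1 Divergence in $\ell_p$

In infinite dimension, a single problem attains the worst-case order at every step.

**Theorem 5.1 (Divergence)** *Let $1<p<\infty$, $p\ne2$, and $\lambda=\lambda_{p,1}$. There exist a convex Lipschitz function $f:\ell_p\to\mathbb R_+$ with $f(0)=0$, and a point $x^0$, such that the sequence (1) with $\beta_k=1$ satisfies*

$$f(x^k)\asymp k^{-1/(1+2\lambda)},\qquad\|x^k\|_p\asymp k^{\lambda/(1+2\lambda)}.$$

*In particular, it has no weakly convergent subsequence.*

*Proof* Use (17) with one phase that never ends, so that $\phi_k=\phi^*\omega_k$. The proof of (18) is unchanged and gives $h_k\asymp\omega_k^{1+2\lambda}$. The increments of $\omega_k^{-(1+2\lambda)}$ therefore lie between two positive constants. Hence

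$$\omega_k\asymp k^{-1/(1+2\lambda)},\qquad h_k\asymp1/k,\qquad r_k\asymp k^{\lambda/(1+2\lambda)}.$$

Define $x_j^k$ for all $j,k\ge0$ by (14), by (15) for every $k\ge1$, and by $(x_0^1)^p=(1-\theta)M_1$. For $J>k\geq1$, telescoping gives

$$\sum_{j=k}^{J-1}(x_j^k)^p=\theta M_k\Big(1-\prod_{i=k+1}^J\frac{(1-h_is)^p}{B(h_i)}\Big).$$

Each factor is at most $(1+(1-\theta)th_i)^{-1}$, and $\sum h_i=\infty$. So the product tends to zero. Thus $x^k\in\ell_p$ and (16) holds. The proofs of (E1) and (E2) now apply as written, with all pairings absolutely convergent by Hölder's inequality.

The functionals $\phi^*g^k=-q_k\eta^k$ have norms $q_k\le\sqrt{\phi^*}$. Hence

$$f(x)=\sup_{k\ge1}\langle\phi^*g^k,x\rangle^+$$

is convex and Lipschitz. By (E2), $f(x^k)=\phi_k$ and $-q_k\eta^k\in\partial f(x^k)$ for $k\ge1$. So $x^k$ solves (1). The solution is unique because $\|\cdot\|_p^2$ is strictly convex. $\square$

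### 5.2 A characterization of superreflexivity

Let $X\ne\{0\}$ be a real Banach space. Denote by $e_N(X)$ the supremum of $f(x^N)-f(y)$ over all finite convex functions $f$ on finite-dimensional subspaces of $X$, all sequences (1) with $\beta_k=1$ in those subspaces, and all $y$ with $\|x^0-y\|\le1$ and $f(x^0)-f(y)\le1$.

We use the classical equivalence of superreflexivity and $J$-convexity, see [4] and [15, Chapter 11]. It states that $X$ is superreflexive if and only if there are $d\ge2$ and $\varepsilon\in(0,1)$ such that

$$\min_{1\le i\le d}\Big\|\sum_{j\le i}u_j-\sum_{j>i}u_j\Big\|\le d(1-\varepsilon)\quad\text{whenever }\|u_1\|,\dots,\|u_d\|\le1. \tag{19}$$

**Theorem 5.2 (Dichotomy)**

**(a)** *If $X$ is not superreflexive, then $e_N(X)\asymp N^{-1/3}$, with absolute constants.*

**(b)** *If $X$ is superreflexive, there are $C>0$ and $\alpha>1/3$, depending on $X$, such that $e_N(X)\le CN^{-\alpha}$ for all $N\ge1$.*

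*Proof* **(a)** The upper bound is Theorem 3.1 with $\lambda=\rho=\mu=1$.

Fix $N$. Since (19) fails for $d=N+1$ and every $\varepsilon$, there are tuples $(u_0^\nu,\dots,u_N^\nu)$ in the unit ball for which all the signed sums in (19) have norms tending to $N+1$. The seminorms $\|x\|_{(\nu)}=\|\sum_jx_ju_j^\nu\|$ on $\mathbb R^{N+1}$ are bounded by $\|x\|_1$. A subsequence converges uniformly on bounded sets to a seminorm $\gamma\le\|\cdot\|_1$.

For $1\le k\le N+1$, we have $\gamma(\sum_{j<k}e_j-\sum_{j\ge k}e_j)=N+1$. A subgradient at this vector must have coordinates $1$ for $j<k$ and $-1$ for $j\ge k$. These functionals are linearly independent, so $\gamma$ is a norm. The last one shows that $\gamma=\|\cdot\|_1$ on the nonnegative orthant. The negatives of the others are the vectors $\eta^k$ in the case $p=\rho=1$ of Proposition 4.1.

That construction therefore works for $\gamma$, with the same $h_0,G,Q$. Proposition 4.2, applied to these limit norms, provides a function $f$, bounded below, with unique iterates and $f(x^N)-f(0)\ge cN^{-1/3}$.

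Run (1) for this $f$ and $x^0$ with $\|\cdot\|_{(\nu)}$, which is a norm for large $\nu$. By induction on $k$, the $k$-th iterates are bounded in $\nu$, and each of their accumulation points solves the $k$-th subproblem for $\gamma$. By uniqueness, they converge to $x^k$. Since $\|x^0\|_{(\nu)}\le\|x^0\|_1\le1$, we obtain $e_N(X)\ge cN^{-1/3}$.

**(b)** Normalize $y=0$ and $f(y)=0$, and consider indices with $\delta_j=f(x^j)>0$. Write $r_j=\|x^j\|$ and $L_j=q_1+\dots+q_j$. For $j\geq1$, optimality in (1) gives a functional $\zeta^j$ of norm one such that $q_j\zeta^j\in\partial f(x^j)$ and $\langle\zeta^j,x^{j-1}-x^j\rangle=q_j$. Thus

$$\delta_j\le q_j\langle\zeta^j,x^j\rangle\le q_jr_j,\qquad q_j^2\le\delta_{j-1}-\delta_j\le1. \tag{20}$$

Also $q_{j+1}^2\le\delta_j-\delta_{j+1}\le q_jq_{j+1}$, so $q_j$ is nonincreasing. For $1\le i\le j$ it follows that

$$q_j(L_j-L_i)\le\delta_i-\delta_j\le q_i\langle\zeta^i,x^i-x^j\rangle\le q_i(L_j-L_i). \tag{21}$$

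Call $[k,l]$ a *window* if $l$ is the first index with $L_l-L_k\ge r_k$. We claim that there are $r^*\ge2$ and $\kappa\in(0,1)$, depending only on $X$, such that

$$r_l/r_k\le(\delta_k/\delta_l)^{1-\kappa}\quad\text{for every window with }r_k\ge r^*. \tag{22}$$

Suppose not. Then there are windows, possibly from different problems, that violate (22) with $r=r_k\to\infty$ and $\kappa\to0$. Since $r_l\le2r+1$, they satisfy $\delta_k/\delta_l\le2+o(1)$.

Put $U_j=r+1+L_j-L_k$. For $k<j\le l$ we have $r_j\le U_{j-1}$, and (20) gives

$$\delta_{j-1}/\delta_j\ge1+q_j/r_j\ge U_j/U_{j-1}.$$

So $\delta_jU_j$ is nonincreasing. Since $U_l/U_k\to2$, we conclude that $\delta_jU_j=(1+o(1))\delta_kr$, uniformly on the window.

For $\tau\in[0,1]$, let $j(\tau)$ be the first index $j\geq k$ with $L_j-L_k\ge\tau r$. Then $\delta_{j(\tau)}/\delta_k\to1/(1+\tau)$. By (21), $q_{j(\tau)}$ lies between the difference quotients on its two sides. Letting their endpoints approach $\tau$ after taking the limit, we get

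$$rq_{j(\tau)}/\delta_k\to(1+\tau)^{-2},\qquad0<\tau<1.$$

Take $d,\varepsilon$ from (19) and fix $0<T<\varepsilon$. For $0<\tau\le T$, (20) and (21) give

$$\langle\zeta^{j(\tau)},x^{j(\tau)}-x^k\rangle\ge\frac{\delta_{j(\tau)}}{q_{j(\tau)}}-r=(\tau+o(1))r,$$

$$\langle\zeta^{j(\tau)},x^{j(\tau)}-x^{j(T)}\rangle\ge\frac{\delta_{j(\tau)}-\delta_{j(T)}}{q_{j(\tau)}}\ge\Big(\frac{T-\tau}{1+T}-o(1)\Big)r.$$

Adding these inequalities, we find

$$\|2x^{j(\tau)}-x^k-x^{j(T)}\|\ge\Big(\frac{T}{1+T}-o(1)\Big)r.$$

The vectors

$$u_i=\frac{x^{j(iT/d)}-x^{j((i-1)T/d)}}{Tr/d+1},\qquad1\le i\le d,$$

lie in the unit ball. By the last estimate, all their signed sums in (19) have norm at least $d/(1+T)-o(1)$. As $1/(1+T)>1-\varepsilon$, this contradicts (19), and (22) is proved.

Now fix $j$ with $\delta_j>0$, and let $k$ be the last index not exceeding $j$ with $r_k<r^*+1$. If $k<j$, then $r_i\ge r^*$ for $k\le i\le j$, because steps have length at most one. Split $[k,j]$ into consecutive windows and a final incomplete window, on which the norm at most doubles. By (22),

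$$r_j\le2(r^*+1)(\delta_0/\delta_j)^{1-\kappa}.$$

This also holds if $k=j$. It is (12) with $\Lambda=1-\kappa$, so Lemma 3.1 gives (b) with $\alpha=1/(3-2\kappa)$. $\square$

## 6 Conclusions

For convex objectives and quasi-distances generated by asymmetric norms, we proved a dimension-free rate for the scalarized proximal algorithm without assuming bounded level sets. For exact steps and every non-Euclidean symmetric or asymmetric $\ell_p$ norm, the worst-case exponent is $1/(1+2\mu\lambda_{p,\rho})$. With constant weights it does not depend on the number of objectives, while with varying weights it tends to zero as that number grows. For one objective, the same construction gives divergence in $\ell_p$, $1<p<\infty$, $p\ne2$, and the exponent $1/3$ characterizes the spaces that are not superreflexive.

The lower bounds use growing or infinite dimension, so they do not describe the asymptotic rate on a fixed problem in $\mathbb R^n$. We have not shown that Theorem 3.1 is sharp for $\sigma>0$. That question, and exact rates for quasiconvex objectives, are left for future research.
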